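# Switching Conformal Inference: Shortest Prediction Intervals Under Coverage On Every Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman Conformal Inference (BCI) keeps the miscoverage rate of every window of $K$ rounds within $D/K$ of the target $\alpha$, whatever the data. Its near-optimality theorem concerns a surrogate planning cost and needs nearly calibrated forecasts. We give a procedure, Switching Conformal Inference (SCI), that has the same coverage bound with the same constant, and that controls the lengths actually reported with no assumption on forecast quality. On every data sequence and every window, SCI is nearly as short as the best of $N$ methods held to the same coverage rule. We prove that the minimax excess length over $n$ rounds has order $\min\{n,\sqrt{(D/\alpha)\,n\log N}\}$, and that every deterministic procedure, including BCI, can be forced to have excess of order $n$. On stationary series, SCI almost surely attains the smallest long-run average length that any valid choice of nominal levels can reach, even with knowledge of the law. Throughout, lengths are capped at a fixed value, which is unavoidable for unbounded outcomes.

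## 1 Introduction

A forecaster who publishes a prediction interval every day wants two things. The intervals should miss at the advertised rate over any stretch of time, and they should be as short as that requirement permits. Adaptive Conformal Inference (ACI) [Gibbs and Candès, 2021] meets the first goal on arbitrary data by feeding past errors back into the nominal level.

Yang, Huang, Candès and Lei [2024] introduced BCI to pursue the second goal as well. Their Theorem 3.1 bounds the coverage error on every window of $K$ rounds by $D/K$, where $D=1+1/c$ and $c$ is a step size. Their Theorem 3.3 shows that the plan made at one time step is nearly optimal for that step's planning objective, provided the forecasts are close to conditionally calibrated. An appendix compares BCI with ACI under exact calibration. These results do not say whether the reported intervals are short when the forecasts are poor, or whether another procedure with the same coverage guarantee could do better.

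We keep the coverage bound and address both questions. SCI runs a pool of methods in parallel and follows one at a time. Write $H=\lceil D/\alpha\rceil$.

1. On every data sequence and every window, the expected total length of SCI exceeds the total length $L$ of any member of the pool by $O(\sqrt{HL}+H)$, up to logarithms (Theorem 3.2). The pool may consist of BCI runs.
2. The minimax excess over $n$ rounds has order $\min\{n,\sqrt{Hn\log N}\}$, with universal constants, when $\alpha\le 1/10$ and $D\ge5$. Randomization is necessary (Theorem 3.3).
3. With one fixed pool, SCI is asymptotically shortest among *all* procedures that choose nominal levels and obey the same coverage bound (Theorem 3.4). For the upper bound on miscoverage, this holds on every stationary process. For the two-sided bound, it needs rational $\alpha$ and an ergodicity condition.

The closest work on arbitrary sequences is by Srinivas [2025]. The benchmark there is the best fixed interval with correct coverage over the whole horizon, and approximating its length forces a multiplicative increase in errors. Our benchmark may change its intervals at every round, but it must respect coverage on windows. Windowed benchmarks were used for convex budget constraints by Liakopoulos et al. [2019]. Principato and Stoltz [2025] obtain asymptotic coverage with a length target that depends on how the opponent is restricted. Lai and Raskutti [2026] aggregate conformal predictors with sublinear, rather than bounded, constraint violation. G. Liu et al. [2026] prove local regret for expert weights, with all experts evaluated under the aggregate's own coverage corrections. Bhatnagar et al. [2023] control quantile loss on every window.

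Sharp results under hard coverage constraints are known for i.i.d. data. M. Liu [2026] finds the optimal order of excess size under an error quota on every prefix. Gui, Barber and Ma [2026] and Liang, Ren and Chen [2026] find the cost of long-run coverage in terms of training-conditional coverage. To our knowledge, no earlier procedure combines the coverage bound of BCI with vanishing length regret on arbitrary sequences, or with exact optimality on stationary series.

Several of our tools are borrowed. Geulen, Vöcking and Winkler [2010] reduced learning with a bounded buffer to experts with rare switches, and we adapt their reduction to coverage. Daniely and Mansour [2019] proved regret $O(\sqrt{HK\log(Nn)})$ on every window for experts with switching cost $H$. We prove a version that needs no horizon and has $L$ in place of $K$. It uses the product update of Gaillard, Stoltz and van Erven [2014], weight sharing [Herbster and Warmuth, 1998], and a rate-dependent loss correction in the spirit of Chen, Luo and Wei [2021]. The stationary result follows the pattern of universal prediction [Algoet, 1994; Györfi, Lugosi and Morvai, 1999], which Uziel and El-Yaniv [2017] extended to long-run average constraints.

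## 2 Setup

At round $t$ the analyst sees $X_t$, which holds all side information and forecaster output, including any multi-step forecasts. The analyst reports a measurable set $C_t\subseteq\mathcal Y\subseteq\mathbb R$ and then sees $Y_t\in\mathcal Y$. Let $\mathrm{err}_t=1\{Y_t\notin C_t\}$. A *procedure* chooses $C_t$ measurably from the data seen so far and an independent random seed.

### 2.1 Nominal prediction intervals

Let $C(X_t;a)$ be the forecaster's interval at nominal miscoverage level $a\in[0,1]$. A *level procedure*, such as ACI or BCI, always reports one of these sets. The following conditions correspond to Assumption 2.1 of Yang et al. We need them only for Theorem 3.4.

**Assumption 2.1.** The data take values in a standard Borel space, and $1\{y\in C(x;a)\}$ is jointly measurable. The set $C(x;a)$ shrinks as $a$ grows, with $C(x;0)=\mathcal Y$ and $C(x;1)=\emptyset$. Almost surely, $a\mapsto1\{Y_t\in C(X_t;a)\}$ is right-continuous.

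### 2.2 Calibration on every window

Fix $\alpha\in(0,1)$ and $D\ge1$, and put $H=\lceil D/\alpha\rceil\ge2$. A *window* is a finite set of consecutive rounds. A procedure is *two-sided $D$-valid* if

$$\Big|\sum_{t\in I}(\mathrm{err}_t-\alpha)\Big|\le D\tag{1}$$

for every window $I$, every data sequence and every seed. It is *one-sided $D$-valid* if this holds without the absolute value. Theorem 3.1 of Yang et al. gives (1) for BCI with $D=1+1/c$.

We measure the *size* of a set by its capped length,

$$\ell(C)=\min\{|C|,M\}/M\in[0,1].$$

For bounded $\mathcal Y$, take $M=|\mathcal Y|$, so that nothing is capped.

**Remark 2.1.** For unbounded outcomes some cap is necessary. Take i.i.d. Gaussian outcomes and a window of more than $D/(1-\alpha)$ rounds. If all sets in the window had finite length almost surely, they would all miss with positive probability. Hence every one-sided $D$-valid procedure has infinite expected length on that window.

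## 3 Switching Conformal Inference

### 3.1 Coverage debt

SCI has a one-sided mode and a two-sided mode. In both, a sequence of reported sets carries a *debt*

$$R_0=u\in[0,D],\qquad R_t=(R_{t-1}+\mathrm{err}_t-\alpha)_+ .\tag{2}$$

Given a proposed set $C$ and the current debt $r$, the *guard* reports

$$\Gamma(C,r)=\begin{cases}\mathcal Y&\text{if } r+1-\alpha>D\quad(\text{the round is blocked}),\\ \emptyset&\text{if } r<\alpha\text{ in two-sided mode}\quad(\text{the round is forced}),\\ C&\text{otherwise.}\end{cases}\tag{3}$$

The first two cases are disjoint because $D\ge1$. This rule is the safeguard of BCI, and it is also the truncation of Gui et al. [2026] with constant barriers.

An *expert* is a procedure whose sets are treated as proposals and passed through a guard with its own debt, started at $u$. The underlying procedure runs unmodified. The guard costs nothing for methods that are already calibrated.

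**Proposition 3.1.** In each case below, the guard reports either the proposed set or $\emptyset$, so it never increases size.

1. The mode is one-sided, $u=0$, and the proposals come from a one-sided $D$-valid procedure.
2. The mode is two-sided, the proposals come from BCI with step size $\gamma=c\lambda_{\max}$ and initial weight $\lambda_1$, and $D=1+1/c$, $u=\alpha+\lambda_1/\gamma$.
3. In either mode, $D\ge2$, the debt is at most $1$ at the start of a window $I$, and the realized errors of the proposals satisfy $\sum_{t\in J}(\mathrm{err}_t-\alpha)\le D-2$ for all windows $J\subseteq I$. Here the conclusion holds on $I$.

In cases 1 and 2 the guard changes nothing.

### 3.2 SCI update rule

At round $t$ the pool contains experts $1,\dots,N_t$, where $N_t$ is deterministic and nondecreasing. Every expert is simulated from round 1, and we condition on any seeds the experts use. Expert $i$ reports $C_{t,i}$, with size $\ell_{t,i}$ and debt $R_{t,i}$.

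SCI selects an expert $i_t$. It cannot safely copy an expert whose debt is below its own, so it first repays the difference:

$$C_t=\begin{cases}\Gamma(C_{t,i_t},R_{t-1})&\text{if }R_{t-1}\le R_{t-1,i_t},\\ \Gamma(\mathcal Y,R_{t-1})&\text{otherwise.}\end{cases}\tag{4}$$

A full set repays $\alpha$ units of debt, so a switch costs at most $H$ rounds.

To select experts while switching rarely, SCI keeps a weight for each pair $j=(i,\epsilon)$ in

$$\mathcal J_t=\{(i,\epsilon):\ i\le N_t,\ \epsilon\in\{2^{-2},2^{-3},\dots\},\ \epsilon\ge 1/(4t)\}.$$

With $\widetilde W_{t-1}(j)=0$ for new pairs, set

$$W_t(j)=\widetilde W_{t-1}(j)+\frac{4\epsilon}{N_t\,t^3},\qquad p_t(j)\propto\epsilon\,W_t(j).\tag{5}$$

Let $\bar\ell_t=\sum_jp_t(j)\ell_{t,i}$. The weights are updated by

$$\tilde\ell_t(j)=\ell_{t,i}+\epsilon(\ell_{t,i}+\bar\ell_t),\qquad \hat\ell_t=\sum_jp_t(j)\tilde\ell_t(j),\qquad \widetilde W_t(j)=W_t(j)\Big[1+\frac{\epsilon}{2H}\big(\hat\ell_t-\tilde\ell_t(j)\big)\Big].\tag{6}$$

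The surcharge in $\tilde\ell_t$ makes each pair pay for the switches that its learning rate causes.

> **Algorithm 1: SCI at round $t$**
>
> **Hyperparameters:** $\alpha$, $D$, $u$, the mode and the pool. Let $\mathcal T=\{\lceil e^{\sqrt k}\rceil:k\ge1\}$.
>
> **Step 1.** Compute $p_t$ from (5).
>
> **Step 2.** If $t=1$ or $t\in\mathcal T$, draw $j_t\sim p_t$ afresh. Otherwise keep $j_t=j_{t-1}$ with probability $\min\{1,p_t(j_{t-1})/p_{t-1}(j_{t-1})\}$. If it is not kept, draw $j_t$ proportionally to $(p_t-p_{t-1})_+$. Let $i_t$ be the expert in $j_t$.
>
> **Step 3.** Report $C_t$ from (4) and observe $Y_t$. Update all debts by (2) and the weights by (6).

Beyond running the experts, a round takes $O(N_t\log(2t))$ operations.

### 3.3 Validity theory of SCI

The proofs of the next theorem and of Proposition 3.1 are in Appendix A.

**Theorem 3.1.** For every pool, SCI is two-sided $D$-valid in two-sided mode and one-sided $D$-valid in one-sided mode. The same holds for each expert. In particular, two-sided mode with $D=1+1/c$ gives

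$$\Big|\frac1K\sum_{t=m+1}^{m+K}\mathrm{err}_t-\alpha\Big|\le\frac{c+1}{cK}\qquad\text{for all }m\ge0,\ K\ge1.$$

This statement is pathwise, so it holds even if the data react to the random choices of SCI.

### 3.4 Efficiency theory of SCI

We first treat individual sequences. By conditioning, the result also applies to random data independent of the seed. The proof is in Appendix B.

**Theorem 3.2.** Fix any data sequence and either mode.

(a) For every window $I=\{m+1,\dots,n\}$ and every expert $i\le N_{m+1}$, with $L=\sum_{t\in I}\ell_{t,i}$ and $\Lambda=\log(2N_nn^4)$,

$$\mathbb E\sum_{t\in I}\ell(C_t)\le L+14\sqrt{H\Lambda L}+20H\Lambda+H\log^2n.\tag{7}$$

(b) If $\log N_n=o(n)$, then almost surely $\limsup_n\frac1n\sum_{t\le n}(\ell(C_t)-\ell_{t,i})\le0$ for every expert $i$ that ever enters the pool.

(c) For a fixed pool of $N\ge2$ experts and a known horizon $n$, replace (5) by $p_t(i)\propto\exp(-\eta\sum_{s<t}\ell_{s,i})$ with $\eta=\sqrt{\log N/(Hn)}$, and take $\mathcal T=\emptyset$. Theorem 3.1 still holds, and

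$$\mathbb E\sum_{t\le n}\ell(C_t)-\min_i\sum_{t\le n}\ell_{t,i}\le\min\{n,\,3\sqrt{Hn\log N}\}.$$

For every $\delta\in(0,1]$, the right side of (7) is at most $(1+\delta)L+69H\Lambda/\delta+H\log^2n$. In units of length, the cap $M$ therefore multiplies only a term that is polylogarithmic in time.

Proposition 3.1 turns (7) into a comparison with unguarded methods.

**Corollary 3.1.** In each setting below, (7) holds with $L$ equal to the total size on $I$ of the original method.

1. In one-sided mode with $u=0$, the pool consists of any one-sided $D$-valid procedures.
2. In two-sided mode with $D=1+1/c$ and $u=\alpha+\lambda_1/\gamma$, the pool consists of BCI runs that share $c$ and $\lambda_1/\lambda_{\max}$. Their forecasters, horizons and other parameters are arbitrary.
3. In either mode with $u=0$ and $D\ge2$, take $N$ arbitrary methods. At each time $s$, add a copy of each that proposes $\mathcal Y$ before $s$, so that $N_t=Nt$. Then (7) applies to every method whose realized excess errors are at most $D-2$ on all subwindows of $I$.

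For the third setting, use the copy added at time $m+1$. Its debt is then below 1 by Lemma A.1(c).

The next theorem shows that the rate is optimal in all of $n,N,D,\alpha$, and that BCI cannot attain it. The proof is in Appendix C.

**Theorem 3.3.** Let $\alpha\le1/10$, $D\ge5$, $u\in[0,D]$, $\mathcal Y=[0,1)$ and $M=1$. The pools below consist of deterministic experts, guarded in two-sided mode, that report intervals $[0,1-a)$.

(a) There are universal constants $c_0,c_1>0$ with the following property. For all $N\ge2$ and $n\ge c_0H$ there is a pool of $N$ experts such that every one-sided $D$-valid procedure satisfies, on some data sequence,

$$\mathbb E\sum_{t\le n}\ell(C_t)-\min_i\sum_{t\le n}\ell_{t,i}\ge c_1\min\{n,\sqrt{Hn\log N}\}.$$

The procedure may randomize and may report arbitrary measurable sets.

(b) There is a pool of two experts against which every deterministic one-sided $D$-valid procedure has excess size at least $n/3-2H$ on some data sequence.

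By Theorem 3.1 and Proposition 3.1, a one-sided guard started at zero leaves these experts unchanged. Part (a) thus matches Theorem 3.2(c) in both modes.

For stationary data, the comparison extends from a pool to all valid level procedures. Appendix D constructs a countable *universal pool* that does not depend on the law of the data, and proves the following.

**Theorem 3.4.** Let $(X_t,Y_t)$ be stationary and satisfy Assumption 2.1. Run SCI with the universal pool, $N_t=t$ and $u=0$. In two-sided mode, assume also that $\alpha$ is rational with reduced denominator $q$, and that the process of consecutive non-overlapping $q$-tuples is ergodic. Let $C'_t$ be the sets of any level procedure that is $D$-valid in the sense of the chosen mode. Then, almost surely, the limit below exists and

$$\lim_{n\to\infty}\frac1n\sum_{t\le n}\ell(C_t)\ \le\ \liminf_{n\to\infty}\frac1n\sum_{t\le n}\ell(C'_t).$$

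The competitor has the same constant $D$ as SCI and may be designed with full knowledge of the law. No calibration, Markov property or mixing rate is assumed. In one-sided mode, even ergodicity is unnecessary.

**Remark 3.1.** Smaller models give finite-sample rates against all one-sided valid procedures. Suppose the law of the first $n$ rounds is within total variation $\delta$ of one of $N$ known laws. For each known law, put in the pool a one-sided $D$-valid procedure whose expected total size is within 1 of the optimum. Changing the law moves any expected total size by at most $\delta n$. By Theorem 3.2(c) in one-sided mode with $u=0$, SCI is within $3\sqrt{Hn\log N}+2\delta n+1$ of the optimum for the true law. For Markov chains on $s$ states, a grid on the initial law and transition rows gives $\delta=1/n$ with $\log N=O(s^2\log(sn))$.

## 4 Conclusion

The coverage bound of BCI is compatible with length guarantees that do not depend on forecast quality. Against a pool, the optimal excess is governed by the repayment time $D/\alpha$. On stationary series, not knowing the law costs nothing in the long run.

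The results are theoretical, and we have run no experiments. SCI may report full sets after a switch, although their cost is included in (7). The length bounds require that the data not react to the seed. The universal pool is not meant for computation, and Theorem 3.4 gives no rate.

## A Proofs of Theorem 3.1 and Proposition 3.1

A *run* is any sequence of proposals passed through (2) and (3). SCI and all experts are runs.

### A.1 Proof of Theorem 3.1

A blocked round has no error. In any other round, $R_t\le R_{t-1}+1-\alpha\le D$. Hence $R_t\in[0,D]$ for all $t$.

By (2), $\mathrm{err}_t-\alpha\le R_t-R_{t-1}$. In two-sided mode this is an equality, because an error is forced whenever $R_{t-1}<\alpha$. Summing over a window proves both claims. ∎

In particular, $R_t\equiv u-\alpha t\pmod 1$ in two-sided mode.

### A.2 Proof of Proposition 3.1

Let $e_t$ be the error indicator of the proposal, and define

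$$Q_t=\max_{0\le s\le t}\sum_{k=s+1}^t(e_k-\alpha),\qquad\text{so that}\quad Q_0=0,\quad Q_t=(Q_{t-1}+e_t-\alpha)_+ .$$

For a one-sided $D$-valid procedure,

$$Q_{t-1}+1-\alpha>D\ \Longrightarrow\ \text{its set at round }t\text{ is }\mathcal Y,\tag{8}$$

since otherwise some value of $Y_t$ would violate validity. In case 1, induction with (8) shows that $R_t=Q_t$ and that no set is changed.

In case 2, BCI updates $\lambda_{t+1}=\lambda_t+\gamma(e_t-\alpha)$. It reports $\emptyset$ when $\lambda_t<0$ and $\mathcal Y$ when $\lambda_t>\lambda_{\max}$. If $R_{t-1}=\alpha+\lambda_t/\gamma$, these are exactly the conditions for a forced round and a blocked round. So the set is unchanged and the identity persists.

In case 3, restart $Q$ at zero at the start of $I$, so that $Q_t\le D-2$ on $I$. Suppose $R_{t-1}\le Q_{t-1}+1$. Then the round is not blocked. If it is forced, $R_t<1$. Otherwise the proposal is reported, and $R_t\le Q_t+1$ by (2). Induction completes the proof. ∎

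### A.3 A comparison lemma

The remaining proofs use the following properties of the guard.

**Lemma A.1.** Consider two runs on the same data in the same mode, with current debts $r$ and $r'$. In two-sided mode assume $r-r'\in\mathbb Z$, a relation that then persists.

(a) Suppose $r\le r'$ and the first run proposes the set reported by the second. Then it reports that set or $\emptyset$, and $r\le r'$ after the round.

(b) Suppose the first run proposes $\mathcal Y$ in $H$ consecutive rounds, with $r>r'$ before each. Then $r\le r'$ after the last.

(c) While a run proposes $\mathcal Y$, a debt below 1 stays below 1. After $H$ such rounds the debt is below 1, and in one-sided mode it is 0.

*Proof.* (a) If the first run is blocked, so is the second. Hence, unless the first run is forced, both report the same set, and (2) preserves order. If it is forced and $r'=r$, both report $\emptyset$. If it is forced and $r'\ge r+1$, its new debt is $r+1-\alpha\le r'-\alpha$.

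(b) In two-sided mode $r>r'$ implies $r\ge1$, so none of these rounds is forced. The final debt is therefore at most $(D-H\alpha)_+=0$.

(c) A forced round ends with debt below 1. Every other round maps $r$ to $(r-\alpha)_+$. ∎

## B Proof of Theorem 3.2

### B.1 Notation

The data are fixed, so the vectors $p_t$ are deterministic. By induction, Step 2 gives $j_t\sim p_t$. For $t\ge2$ outside $\mathcal T$, it gives $\mathbb P(j_t\ne j_{t-1})=\mathrm{TV}(p_{t-1},p_t)$. Define

$$\sigma_t=1\{t\in\mathcal T\text{ or }i_t\ne i_{t-1}\},\qquad U_{m,n}=H+\sum_{t=m+1}^n\ell_{t,i_t}+H\sum_{t=m+2}^n\sigma_t .$$

Write $r_t(j)=\hat\ell_t-\tilde\ell_t(j)$. Since $\epsilon\le1/4$,

$$\bar\ell_t\le\hat\ell_t\le\tfrac32\bar\ell_t,\qquad|r_t(j)|\le\max\{\hat\ell_t,\tilde\ell_t(j)\}\le\tfrac32\max\{\ell_{t,i},\bar\ell_t\}.\tag{9}$$

In particular, each factor in (6) lies in $[1/2,3/2]$.

### B.2 Lemmas

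The first lemma converts repayment into a switching cost.

**Lemma B.1.** On every path, $\sum_{t=m+1}^n\ell(C_t)\le U_{m,n}$. When $m=0$, the leading $H$ may be dropped.

*Proof.* Split the window into maximal stretches on which $i_t$ is constant. By Lemma A.1(b), within $H$ rounds of the start of a stretch the debt of SCI is at most that of the expert. Each of these rounds costs at most 1. By Lemma A.1(a), $\ell(C_t)\le\ell_{t,i_t}$ on the rest of the stretch. At time 0 all debts are equal, so no initial repayment is needed. ∎

The next two lemmas bound the probability of a switch.

**Lemma B.2.** If $p$ is a probability vector, $x_j>-1$, and $p'(j)\propto p(j)(1+x_j)$, then $\mathrm{TV}(p,p')\le\sum_jp(j)|x_j|$.

*Proof.* Let $x^\pm=\sum_jp(j)(x_j)_\pm$. The normalizing constant is at most $1+x^+$. Hence

$$\sum_j\min\{p(j),p'(j)\}\ge\frac{1-x^-}{1+x^+}\ge1-x^--x^+.\qquad∎$$

**Lemma B.3.** For all $t$, we have $1\le\sum_jW_t(j)=\sum_j\widetilde W_t(j)\le2$ and

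$$\mathrm{TV}(p_t,p_{t+1})\le\frac{\hat\ell_t-\bar\ell_t}{H}+\frac4{3(t+1)^2}.$$

*Proof.* The update (6) preserves total weight, because $\sum_j\epsilon W_t(j)r_t(j)=0$. Step (5) adds total weight 1 at $t=1$ and at most $2/t^3$ at each $t\ge2$. This proves the first claim.

Let $\tilde p_t(j)\propto\epsilon\widetilde W_t(j)$. By Lemma B.2 and (9),

$$H\cdot\mathrm{TV}(p_t,\tilde p_t)\le\tfrac12\sum_jp_t(j)\,\epsilon\,|r_t(j)|\le\sum_jp_t(j)\,\epsilon\,(\ell_{t,i}+\bar\ell_t)=\hat\ell_t-\bar\ell_t .$$

Next, $\sum_j\epsilon W_{t+1}(j)\ge1/(4(t+1))$. The weight added in (5) contributes at most $4(t+1)^{-3}\sum_{k\ge2}4^{-k}=1/(3(t+1)^3)$ to this sum. So $p_{t+1}$ is a mixture of $\tilde p_t$ and another law whose mixing weight is at most $4/(3(t+1)^2)$. The triangle inequality finishes the proof. ∎

### B.3 Proof of Theorem 3.2

(a) At most $\log^2n$ elements of $\mathcal T$ lie in $[1,n]$, and $\sum_{t\ge1}4/(3(t+1)^2)<1$. Lemma B.3 therefore gives

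$$\mathbb EU_{m,n}\le\sum_{t\in I}\hat\ell_t+2H+H\log^2n.\tag{10}$$

Fix $\epsilon\in\{2^{-2},2^{-3},\dots\}$. Put $j=(i,\epsilon)$, $s=\max\{m+1,1/(4\epsilon)\}$ and $\hat L=\sum_{t=s}^n\hat\ell_t$. Suppose $s\le n$. Then $j\in\mathcal J_s$ and $W_s(j)\ge1/(N_ss^4)$. Since $\widetilde W_n(j)\le2$,

$$\sum_{t=s}^n\log\Big(1+\frac\epsilon{2H}r_t(j)\Big)\le\Lambda .$$

The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$\sum_{t=s}^nr_t(j)\le\frac{2H\Lambda}\epsilon+\frac\epsilon{2H}\sum_{t=s}^nr_t(j)^2 .$$

By (9), $r_t(j)^2\le\frac94(\ell_{t,i}+\hat\ell_t)$. As $H\ge2$, the last term is at most $\epsilon(L+\hat L)$. Expanding $r_t(j)$ yields $\hat L\le L+2\epsilon(L+\hat L)+2H\Lambda/\epsilon$, and hence

$$\hat L\le(1+8\epsilon)L+4H\Lambda/\epsilon .$$

This also holds when $s>n$, since then $\hat L=0$.

The rounds of $I$ before $s$ contribute at most $3/(8\epsilon)$ to (10). Also $3/(8\epsilon)+2H\le11H/(16\epsilon)\le H\Lambda/\epsilon$, because $\Lambda\ge\log2$. Thus

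$$\mathbb EU_{m,n}\le L+8\epsilon L+5H\Lambda/\epsilon+H\log^2n .$$

If $L\ge10H\Lambda$, choose $\epsilon$ within a factor $\sqrt2$ of $\sqrt{5H\Lambda/(8L)}\le1/4$. The two middle terms then sum to at most $(3/\sqrt2)\sqrt{40H\Lambda L}\le14\sqrt{H\Lambda L}$. Otherwise choose $\epsilon=1/4$, and they sum to at most $2\sqrt{10H\Lambda L}+20H\Lambda$. So $\mathbb EU_{m,n}$ is at most the right side of (7), and Lemma B.1 gives (a).

(b) Fix $i$ and $m$ with $i\le N_{m+1}$. We have shown that $\mathbb EU_{m,n}\le\sum_{t\le n}\ell_{t,i}+o(n)$. Let $n_k=\lceil e^{\sqrt k}\rceil-1$. The times in $\mathcal T$ cut $[1,n_k]$ into epochs of length $O(n_k/\sqrt k)$. Different epochs contribute independently to $U_{m,n_k}$, and each round contributes at most $H+1$.

By Hoeffding's inequality, for each $\delta>0$,

$$\mathbb P\big(U_{m,n_k}-\mathbb EU_{m,n_k}>\delta n_k\big)\le\exp\big(-\Omega(\delta^2\sqrt k/H^2)\big).$$

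These probabilities are summable. Borel–Cantelli and Lemma B.1 give the claim along $(n_k)$. It extends to all $n$ because $n_{k+1}/n_k\to1$ and sizes are bounded.

(c) For losses in $[0,1]$, exponential weights satisfy

$$\sum_{t\le n}\sum_ip_t(i)\ell_{t,i}\le\min_i\sum_{t\le n}\ell_{t,i}+\frac{\log N}\eta+\frac{\eta n}8$$

[Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Lemma B.2 gives $\mathrm{TV}(p_t,p_{t+1})\le\eta$. By Lemma B.1 with $m=0$, the excess is at most $\log N/\eta+\eta n(H+1/8)\le3\sqrt{Hn\log N}$. It is trivially at most $n$. ∎

## C Proof of Theorem 3.3

A procedure need not imitate the pool, and it might beat every expert by an amount of order $n$. Standard lower bounds for experts therefore do not apply directly. We build a random sequence on which two strategies are both optimal in expectation among all valid procedures, up to $2D$ in total, while their realized sizes differ by order $H$ per block.

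### C.1 Setting

Let

$$k=\lfloor D/4\rfloor,\qquad\mu=\lceil D\rceil+k,\qquad b=\frac1{8\alpha},\qquad\rho=9\alpha,\qquad\kappa=\frac1{100\alpha}.$$

Time alternates deterministically between *rests* and *blocks*, beginning with a rest.

**Rests.** A rest lasts $H$ rounds and then continues until the fractional part $v$ of $u-\alpha t$ lies in $[1/4,1/2)$. Its length is at most $2H$. During a rest, $X_t=0$, the outcomes are independent and uniform on $[0,1)$, and all experts propose $\mathcal Y$. By Lemma A.1(c), every expert ends the rest with debt $v$.

**Blocks.** Number the rounds of the next block $1,\dots,h$, where $h$ is the least integer with $v+\mu-\alpha h\le D-1/4$. Then

$$w:=D-(v+\mu-\alpha h)\in[1/4,1/2),\qquad k+1/2\le\alpha h<k+2 .$$

In particular $h\le H$. Since $\alpha h+D=\mu+v+w<\mu+1$,

$$\text{every one-sided }D\text{-valid procedure makes at most }\mu\text{ errors in the block.}\tag{11}$$

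Draw independent Bernoulli$(\rho)$ variables $\xi_1,\dots,\xi_h$ and a fair coin $\zeta\in\{0,1\}$, afresh for each block. Call $t$ a *mark* if $\xi_t=1$. Put $h_1=\lfloor2kb\rfloor$. Let $E_0$ be the event that the following marks exist and satisfy these conditions:

- for $j\le2k$, the $j$-th mark is at most $jb$;
- for $j\le2k$, the $j$-th mark after $h_1$ is at most $h_1+jb$;
- for $j\le\mu-3k$, the $j$-th mark from the end is at least $h+1-jb$.

We have $\mu-3k\le2k+4$ and $(6k+4)b\le h$. So the three conditions concern disjoint sets of rounds and are independent.

The running averages of i.i.d. geometric gaps with mean $1/\rho$ form a nonnegative backward martingale. By Doob's maximal inequality, they ever exceed $b$ with probability at most $1/(\rho b)=8/9$. Hence $\mathbb P(E_0)\ge9^{-3}$.

**Data in a block.** Define the event $E=E_0\cap\{\zeta=1\}$ and the *price* $\Pi=1+\kappa1_E$. In rests, set $\Pi=1$. Let $\mathcal G_t$ be generated by the procedure's seed, all variables of earlier rounds, and the current coin if $t>h_1$. Set

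$$X_t=g_t:=\mathbb E[\Pi\xi_t\mid\mathcal G_t]\in[\rho,(1+\kappa)\rho]\subseteq[\rho,0.99].$$

This depends only on the earlier marks of the block and, for $t>h_1$, on $\zeta$. Using fresh independent randomness, draw $Y_t$ uniformly from $[1-g_t,1)$ if $\xi_t=1$, and from $[0,1-g_t)$ otherwise.

**Two strategies.** The *eager* strategy proposes $[0,1-X_t)$ throughout the block. The *patient* strategy does the same, except that in rounds $t\le h_1$ it proposes $\mathcal Y$ once it has made $k$ errors in the block. Both are guarded in two-sided mode.

### C.2 Lemmas

We first show that on $E_0$ both strategies use the full allowance in (11).

**Lemma C.1.** On $E_0$, neither strategy has a forced round in the block, and each makes exactly $\mu$ errors there. By round $h_1$, the eager strategy has made at least $2k$ errors and the patient strategy at most $k$.

*Proof.* Let $\tau_1<\dots<\tau_\mu$ consist of the first $k$ marks, the first $2k$ marks after $h_1$, and the last $\mu-3k$ marks. Then $\tau_j\le2jb=j/(4\alpha)$ for $j\le3k$. Define the reference path

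$$R'_t=v+\#\{j:\tau_j\le t\}-\alpha t .$$

First, $R'_{t-1}\ge\alpha$ for $1\le t\le h$. If exactly $j-1$ selected marks precede $t$, then $R'_{t-1}-\alpha=v+j-1-\alpha t$. For $j\le3k$ this is at least $1/4+j-1-j/4\ge0$. For $j>3k$ it is at least $3k-\alpha h\ge0$.

Second, $R'_{\tau_j}\le D$ for all $j$. For $j\le3k$, this holds because $v+3k\le D$. For $j=\mu+1-i$ with $1\le i\le\mu-3k$,

$$R'_{\tau_j}\le D-w+1-i+i/8\le D .$$

We now show by induction that the debt $R_t$ of either strategy exceeds $R'_t$ by a nonnegative integer. If this holds at $t-1$, then $R_{t-1}\ge\alpha$, so round $t$ is not forced. The claim can then fail only if $t=\tau_j$ and $R_{t-1}=R'_{t-1}$. In that case the strategy has made $j-1$ errors. It is not blocked, since $R'_{\tau_j}\le D$. It does not propose $\mathcal Y$, since $\tau_j\le h_1$ implies $j\le k$. So it reports $[0,1-g_t)$ and errs, and the claim persists.

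Each strategy thus makes at least $\mu$ errors, and exactly $\mu$ by (11). There are $2k$ marks by round $h_1$, and the eager strategy cannot be blocked before it has $2k$ errors. The patient strategy is never forced, so it has at most $k$ errors by then. ∎

The next lemma bounds the length a procedure saves by the expected price of its errors.

**Lemma C.2.** For every procedure and every round,

$$1-\ell(C_t)\le\mathbb E[\Pi\,\mathrm{err}_t\mid\mathcal G_t].$$

Equality holds for any expert that plays the eager or the patient strategy in each block.

*Proof.* In rests, equality is immediate. In a block, let $x$ and $y$ be the measures of the parts of $[1-g_t,1)$ and $[0,1-g_t)$ that $C_t$ omits. The randomness that places $Y_t$ within its subinterval is independent of $\Pi$, $\xi_t$ and $\mathcal G_t$. Hence

$$\mathbb E[\Pi\,\mathrm{err}_t\mid\mathcal G_t]=g_t\frac x{g_t}+\mathbb E[\Pi(1-\xi_t)\mid\mathcal G_t]\frac y{1-g_t}\ge x+\frac{1-\rho}{1-g_t}\,y\ge x+y .$$

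Equality holds when $y=0$, which covers the sets $\mathcal Y$ and $[0,1-g_t)$. The event that an expert reports $\emptyset$ belongs to $\mathcal G_t$ and is disjoint from $E$ by Lemma C.1. On that event both sides equal 1. ∎

Let $\Delta$ be the size of the patient strategy minus that of the eager strategy, summed over one block and the following rest.

**Lemma C.3.** We have $|\Delta|\le3H$, $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\ge c_2H^2$ for a universal $c_2>0$.

*Proof.* The period has at most $3H$ rounds. The two strategies begin and end it with equal debts, so they make equally many errors in it. On $E$, both make $\mu$ errors in the block. Lemma C.2 then gives $\mathbb E\Delta=0$.

Let $d$ be the eager errors minus the patient errors in rounds $1,\dots,h_1$. These rounds are independent of $\zeta$. By Lemma C.2, they contribute $\mathbb E[\Pi d]$ to $\mathbb E[\Delta\mid\zeta=0]$. In later rounds $\{\zeta=0\}\in\mathcal G_t$, and $\Pi=1$ on this event. The error difference over those rounds is $-d$, so they contribute $-\mathbb Ed$. By Lemma C.1,

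$$\mathbb E[\Delta\mid\zeta=0]=\kappa\,\mathbb E[1_Ed]\ge\frac{\kappa k}{2\cdot9^3}.$$

Finally, $\kappa k\ge H/1600$ and $\mathbb E\Delta^2\ge\frac12(\mathbb E[\Delta\mid\zeta=0])^2$. ∎

### C.3 Proof of Theorem 3.3

(a) At least $G=\lfloor n/(3H)\rfloor-1$ blocks, with their following rests, fit into $n$ rounds. Put $\nu=\min\{\lfloor\log_2N\rfloor,G\}$ and $J=\lfloor G/\nu\rfloor$, so that $\nu J\ge G/2$. Use $\nu$ groups of $J$ blocks, and treat all remaining rounds as a rest. The pool contains the $2^\nu$ ways of assigning one strategy to each group, with repetitions to reach $N$. Let $L_i$ be the total size of expert $i$.

For any one-sided $D$-valid procedure, Lemma C.2 and (11) give

$$\mathbb E\sum_{t\le n}(1-\ell(C_t))\le\alpha n+D+\kappa\mu\sum_{\text{blocks}}\mathbb P(E).$$

For each expert, Lemmas C.1 and C.2 and two-sided validity give

$$n-\mathbb EL_i\ge\alpha n-D+\kappa\mu\sum_{\text{blocks}}\mathbb P(E).$$

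Therefore

$$\mathbb E\sum_{t\le n}\ell(C_t)\ge\mathbb EL_i-2D\qquad\text{for every }i.\tag{12}$$

All experts enter each block with the same deterministic debt, so the variables $\Delta$ of different blocks are independent. Let $S$ be their sum over one group. Lemma C.3 gives $\mathbb ES^2\ge c_2H^2J$ and $\mathbb ES^4\le3J^2(3H)^4$. By Hölder's inequality,

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge c_3H\sqrt J$$

for a universal $c_3>0$.

The minimum of the $L_i$ equals their average over the $2^\nu$ assignments minus $\frac12\sum_{\text{groups}}|S|$. By (12), the expected excess is at least

$$\tfrac12c_3\nu H\sqrt J-2D\ge\tfrac12c_3H\sqrt{\nu G/2}-2H .$$

For $c_0$ large enough, $G\ge n/(6H)$ and the last term is at most half of the first. The excess is then at least $c_1\min\{n,\sqrt{Hn\log N}\}$. The data are independent of the seed, so some fixed sequence attains this bound.

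(b) Expert $i\in\{0,1\}$ proposes $\mathcal Y$ for the first $H$ rounds. Afterwards it proposes $\mathcal Y$ if the number of earlier outcomes in $[1/10,1)$ has parity $i$, and $[0,1/10)$ otherwise.

Given a deterministic procedure, take $X_t=0$. Choose $Y_t\notin C_t$ whenever $C_t\ne\mathcal Y$, and $Y_t=0$ otherwise. Validity allows at most $\alpha n+D$ rounds of the first kind, so the procedure has total size at least $0.9n-D$.

Outcomes in $[1/10,1)$ occur only when the procedure errs, and after round $H$ the two proposals miss them alternately. In any window of $K$ rounds, each proposal therefore errs at most $(\alpha K+D+1)/2\le\alpha K+D-2$ times. By Lemma A.1(c) and case 3 of Proposition 3.1, the guard does not increase sizes after round $H$. The two experts thus have average total size at most $H+0.55n$. The excess is at least $0.35n-D-H\ge n/3-2H$. ∎

## D Proof of Theorem 3.4

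### D.1 Setting

In one-sided mode put $q=1$. Let $H'$ be the least multiple of $q$ with $H'\ge H$.

**The universal pool.** Fix increasing finite partitions of the spaces of $X_t$ and $Y_t$ that generate their Borel sets. A *table* of depth $k$ assigns a dyadic level to the cells, in the $k$-th partitions, of $X_t$ and of the preceding $k$ pairs $(X_s,Y_s)$.

An expert is specified by a positive multiple $b$ of $q$, tables $f_1,\dots,f_b$, and an offset in $\{0,q,\dots,b+H'-q\}$. After the offset, it repeats a cycle of $b+H'$ rounds. It proposes the levels given by $f_1,\dots,f_b$ in the first $b$ rounds of the cycle, and $\mathcal Y$ in the others. It also proposes $\mathcal Y$ during the offset and whenever the history is too short for a table. There are countably many such experts, and we enumerate them in any order.

**The Bellman value.** Extend the process to a stationary sequence indexed by $\mathbb Z$, with shift $\theta$. Let $\mathcal G_t=\sigma(X_t,(X_s,Y_s)_{s<t})$. Write $L_t(a)=\ell(C(X_t;a))$ and $e_t(a)=1\{Y_t\notin C(X_t;a)\}$.

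Let $A(r)$ be $\{0\}$ if debt $r$ blocks the round, $\{1\}$ if it forces the round, and the dyadic numbers in $[0,1]$ otherwise. For a positive multiple $b$ of $q$, define $J_{b+1}=0$ and

$$J_t(r)=\inf_{a\in A(r)}\Big\{L_t(a)+\mathbb E\big[J_{t+1}\big((r+e_t(a)-\alpha)_+\big)\,\big|\,\mathcal G_t\big]\Big\},\qquad t=b,\dots,1.\tag{13}$$

Only finitely many debts are reachable from 0 in $b$ rounds, and the infima are countable. So these are well-defined bounded random variables.

Let $\mathcal I$ be the $\theta^q$-invariant $\sigma$-field, and put

$$J^{(b)}=J_1(0),\qquad V_b=\frac1b\,\mathbb E[J^{(b)}\mid\mathcal I],\qquad V=\sup_bV_b .$$

We show that $V$ is the limit in Theorem 3.4. Call a run *adapted* if it proposes $\mathcal G_t$-measurable levels.

### D.2 Lemmas

The first lemma shows that (13) is the optimal cost of $b$ rounds and that tables nearly attain it.

**Lemma D.1.** (a) Every adapted run with $R_0=0$ satisfies $\mathbb E[\sum_{t\le b}\ell(C_t)\mid\mathcal G_1]\ge J^{(b)}$.

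(b) There are tables $f_1,\dots,f_b$ whose run from $R_0=0$ has total size $F$ with $\mathbb EF\le\mathbb EJ^{(b)}+1$.

*Proof.* (a) Let $a_t$ be the level reported after the guard, and round it up to a multiple $a_t^{(k)}$ of $2^{-k}$. Then $a_t^{(k)}\in A(R_{t-1})$, and the pair $(R_{t-1},a_t^{(k)})$ is $\mathcal G_t$-measurable with finitely many values. So it may be substituted in (13).

Monotonicity gives $L_t(a_t^{(k)})\le L_t(a_t)$. Right-continuity gives $e_t(a_t^{(k)})=e_t(a_t)$ for all large $k$, almost surely. By bounded convergence,

$$J_t(R_{t-1})\le L_t(a_t)+\mathbb E[J_{t+1}(R_t)\mid\mathcal G_t].$$

Iterating this inequality proves (a).

(b) Enumerate the dyadic numbers. At each round choose the first $a_t\in A(R_{t-1})$ that comes within $1/(2b)$ of the infimum in (13). This run has expected total size at most $\mathbb EJ^{(b)}+1/2$.

Each $a_t$ is countably valued, and the finite $\sigma$-fields used by tables increase to $\mathcal G_t$. So some table $f_t$ differs from $a_t$ with probability at most $1/(2b^2)$. The two runs then coincide outside an event of probability at most $1/(2b)$, which adds at most $1/2$ to the expected size. ∎

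The second lemma passes to long-run averages.

**Lemma D.2.** Every adapted run with $R_0=0$ satisfies $\liminf_n\frac1n\sum_{t\le n}\ell(C_t)\ge V$ almost surely.

*Proof.* Fix $b$. For $s\in\{0,q,2q,\dots\}$ let $B_s=\sum_{t=s+1}^{s+b}\ell(C_t)$. The debt $R_s$ is nonnegative, and in two-sided mode it is an integer.

Start a second run after time $s$ with debt 0, and let it propose the sets $C_t$. By Lemma A.1(a), its sizes are at most $\ell(C_t)$. Lemma D.1(a) and stationarity give

$$\mathbb E[B_s\mid\mathcal G_{s+1}]\ge J^{(b)}\circ\theta^s .$$

Along each residue class of $s$ modulo $b$, the variables $B_s-\mathbb E[B_s\mid\mathcal G_{s+1}]$ are bounded martingale differences. Their averages therefore tend to zero almost surely. Birkhoff's theorem for $\theta^q$ yields

$$\liminf_k\frac1k\sum_{j<k}B_{jq}\ge bV_b .$$

Each round belongs to at most $b/q$ of these sums. Hence the lower limit of the average size is at least $V_b$. Now take the supremum over $b$. ∎

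By Fubini's theorem, Lemma D.2 also holds for runs that use an independent seed.

### D.3 Proof of Theorem 3.4

**SCI attains $V$.** Fix $b$ and the tables of Lemma D.1(b). Consider the $(b+H')/q$ experts that use these tables, one for each offset. Each starts every cycle with debt 0. In one-sided mode this follows from Lemma A.1(c). In two-sided mode the same lemma puts the debt below 1, and the debt is an integer because cycles start after multiples of $q$.

For large $s$, a cycle that starts after time $s$ thus has size at most $F\circ\theta^s+H'$. Each multiple of $q$ starts a cycle for exactly one offset. By Birkhoff's theorem, the per-round size averaged over these experts has upper limit at most $(\mathbb E[F\mid\mathcal I]+H')/(b+H')$.

Let $\bar A$ be the upper limit of the average size of SCI. Applying Theorem 3.2(b) conditionally on the data gives

$$\bar A\le\frac{\mathbb E[F\mid\mathcal I]+H'}b\quad\text{almost surely},\qquad\text{so}\qquad\mathbb E\bar A\le\mathbb EV+\frac{1+H'}b .$$

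Letting $b\to\infty$ gives $\mathbb E\bar A\le\mathbb EV$. By Lemma D.2, the lower limit for SCI is at least $V$ almost surely. Hence its average size converges to $V$ almost surely.

**No competitor beats $V$.** By Fubini's theorem we may fix the competitor's seed. In one-sided mode, the competitor equals its guarded version by Proposition 3.1, and Lemma D.2 applies.

In two-sided mode, $V$ is constant by ergodicity. For each fixed $s\ge0$, let run $s$ pass the sets $C'_t$, $t>s$, through a guard started with debt 0. By Lemma D.2 and stationarity, almost surely all these runs have lower limit at least $V$. It suffices to show that on every path, one of them is never larger than the competitor.

Let $e'_t$ be the competitor's errors. Put $S_t=\sum_{k\le t}(e'_k-\alpha)$ and $Q_t=S_t-\min_{0\le k\le t}S_k$. By two-sided validity, the running minimum lies in the finite set $q^{-1}\mathbb Z\cap[-D,0]$, so it is eventually constant. From then on,

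$$Q_t=Q_{t-1}+e'_t-\alpha\ge0 .$$

Since $Q_t\in q^{-1}\mathbb Z$ and $\alpha$ has reduced denominator $q$, there is a later time $s$ with $Q_s\in\mathbb Z$.

We claim that for run $s$, the difference $Q_t-R_t$ remains a nonnegative integer and the reported set is $C'_t$ or $\emptyset$. Assume the first statement at time $t-1$.

- If the run is blocked, then $Q_{t-1}+1-\alpha>D$, so $C'_t=\mathcal Y$ by (8).
- If it is forced and $Q_{t-1}=R_{t-1}<\alpha$, then $Q_t\ge0$ implies $e'_t=1$, so the difference stays zero.
- If it is forced and $Q_{t-1}\ge R_{t-1}+1$, the difference drops by at most one.
- Otherwise the run reports $C'_t$, and the difference is unchanged.

This proves the claim. Hence $\liminf_n\frac1n\sum_{t\le n}\ell(C'_t)\ge V$ almost surely. ∎
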